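\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\es}{\epsilon_{\mathrm{stat}}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\ea}{\epsilon_{\mathrm{approx}}}
\newcommand{\dk}{\tilde d^{(k)}}
\newcommand{\ds}{\tilde d^{*}}

\title{A Short Proof of Linear Convergence for Natural Policy\\ Gradient Methods with Log-Linear Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan, Du, Gower, Lazaric and Xiao proved that the natural policy gradient (NPG) and Q-NPG methods with log-linear policies converge linearly, up to an error floor, when the step sizes grow geometrically. We give a short self-contained proof. Each new policy is compared with a single state-dependent mixture of the old policy and the comparator. This comparison is a linear functional, and the convergence recursion results from evaluating it on the Q-function and on the update direction. The argument needs no mirror descent formulation, three-point descent lemma or separate policy improvement step, and it produces one error term in place of eight. It proves all five convergence theorems of Yuan et al.\ under their assumptions, with slightly smaller constants.

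\paragraph{keywords} Markov decision process, natural policy gradient, log-linear policy, linear convergence, mixture policy.
\end{abstract}

\tableofcontents

\section{Introduction}

Policy gradient methods solve reinforcement learning problems by adjusting the parameters of a policy directly. The natural policy gradient (NPG) method of \citet{kakade2001} is among the most studied of them. Its search direction solves a least squares problem, so its performance can be bounded in terms of regression errors. \citet{agarwal2021} used this to prove sublinear rates for NPG and for a variant called Q-NPG.

For tabular policies, \citet{xiao2022} showed that geometrically increasing step sizes give a linear rate without regularization. \citet{yuan2023}, and concurrently \citet{alfano2022}, extended this result to log-linear policies with mean squared errors. Their proofs treat the method as policy mirror descent (PMD) and compare the new policy twice, once with the old policy and once with a comparator $\pi^*$. The first comparison supplies a sign, which justifies a change of measure in the second. Two performance differences then appear, under two different distributions, and each brings its own error terms. More recent analyses keep the two comparisons (see Section~\ref{sec:related}).

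In this paper we make one comparison, under one distribution. Let $\delta_k$ be the gap in expected cost between the $k$-th policy and $\pi^*$, and let $\vartheta_\rho$ be the distribution mismatch coefficient. A suitable mixture $p^{(k)}$ of $\pi^{(k)}$ and $\pi^*$ satisfies the exact identity
\[
\delta_{k+1}-\Bigl(1-\frac1{\vartheta_\rho}\Bigr)\delta_k
=\frac1{1-\gamma}\,\E_{s\sim d^{(k+1)}}\ip{Q^{(k)}_s}{\pi^{(k+1)}_s-p^{(k)}_s}.
\]
The contraction factor is thus present before any estimate is made. Up to a function of the state and the regression residual, $Q^{(k)}$ is a multiple of $\log(\pi^{(k)}/\pi^{(k+1)})$. Substituting this on the right gives the convergence recursion.

\subsection{Outline and Contributions}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cfa} describes the two methods and constructs the mixture, which is the new ingredient. Section~\ref{sec:q} states the main result, Theorem~\ref{thm:1}, and two companions for Q-NPG. Section~\ref{sec:npg} treats NPG. Section~\ref{sec:related} compares the proof with earlier ones and records what is borrowed from them.

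Assumptions 1--9 and Theorems 1--5 are numbered as in the arXiv version of \citet{yuan2023}, and each theorem here implies its counterpart there. The complete proof of Theorem~\ref{thm:1} consists of Section~\ref{sec:mix} and Appendices~\ref{app:rl}, \ref{app:step} and~\ref{app:thm1}. The only facts it takes for granted are Jensen's inequality, the nonnegativity of relative entropy, and elementary Euclidean geometry. The other four theorems take a few more lines each.

\section{Preliminaries on Markov Decision Processes}\label{sec:prelim}

Fix a Markov decision process with finite state space $\cS$, finite action space $\cA$, transition probabilities $\mathcal P(s'\mid s,a)$, costs $c(s,a)\in[0,1]$ and discount factor $\gamma\in[0,1)$. A policy $\pi$ assigns a distribution $\pi_s$ on $\cA$ to each state $s$. With $\E^\pi$ denoting expectation over its trajectories, put
\[
Q_{s,a}(\pi)=\E^\pi\Bigl[\sum_{t\ge0}\gamma^tc(s_t,a_t)\Bigm| s_0=s,\ a_0=a\Bigr],\qquad
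V_s(\pi)=\ip{Q_s(\pi)}{\pi_s},
\]
and $A_{s,a}(\pi)=Q_{s,a}(\pi)-V_s(\pi)$. Here $f_s\in\R^{\cA}$ denotes the row $(f_{s,a})_{a\in\cA}$ of an array $f\in\R^{\cS\times\cA}$. Note that $\ip{A_s(\pi)}{\pi_s}=0$. For a state distribution $\rho$, the cost to be minimized is $V_\rho(\pi)=\sum_s\rho_sV_s(\pi)$, which lies in $[0,1/(1-\gamma)]$.

\paragraph{Visitation probabilities.}
Fix a state distribution $\rho$ and a state-action distribution $\nu$, and define
\begin{align*}
d^\pi_s&=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s),&& s_0\sim\rho,\\
\tilde d^\pi_{s,a}&=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,\ a_t=a),&& (s_0,a_0)\sim\nu .
\end{align*}
Both are probability distributions. Keeping only the term $t=0$ shows that
\begin{equation}\label{eq:floor}
d^\pi\ge(1-\gamma)\rho,\qquad \tilde d^\pi\ge(1-\gamma)\nu .
\end{equation}

\paragraph{Policy parametrization.}
Given features $\phi_{s,a}\in\R^m$, the log-linear policy with parameter $\theta\in\R^m$ is
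\begin{equation}\label{eq:loglin}
\pi_{s,a}(\theta)=\frac{\exp(\phi_{s,a}^\top\theta)}{\sum_{a'}\exp(\phi_{s,a'}^\top\theta)} .
\end{equation}
For iterates $\theta^{(k)}$ we write $\pi^{(k)}=\pi(\theta^{(k)})$, and we write $Q^{(k)},A^{(k)},d^{(k)},\dk$ for the quantities attached to this policy.

\paragraph{The comparator.}
Fix any policy $\pi^*$. It need be neither optimal nor log-linear. Let $d^*=d^{\pi^*}$, let $D(p,q)=\sum_ap_a\log(p_a/q_a)\ge0$ be the relative entropy, and set
\[
\delta_k=V_\rho(\pi^{(k)})-V_\rho(\pi^*),\qquad
D_k^*=\sum_sd^*_s\,D(\pi^*_s,\pi^{(k)}_s),\qquad
\vartheta_\rho=\frac1{1-\gamma}\max_s\frac{d^*_s}{\rho_s}.
\]
Each $D^*_k$ is finite because $\pi^{(k)}$ is strictly positive. Ratios of probabilities follow the usual conventions $0/0=0$ and $x/0=\infty$ for $x>0$. As in \citet{yuan2023}, we assume throughout that $\vartheta_\rho<\infty$.

\section{NPG with Compatible Function Approximation}\label{sec:cfa}

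For a state-action distribution $\zeta$, let $\|f\|_\zeta^2=\sum_{s,a}\zeta_{s,a}f_{s,a}^2$. For $w\in\R^m$, define the arrays
\[
(\Phi w)_{s,a}=\phi_{s,a}^\top w,\qquad
(\bar\Phi^{(k)}w)_{s,a}=(\Phi w)_{s,a}-\ip{(\Phi w)_s}{\pi^{(k)}_s}.
\]
The second equals $w^\top\nabla_\theta\log\pi_{s,a}(\theta^{(k)})$. The compatible function approximation losses \citep{sutton2000,kakade2001,agarwal2021} are
\[
L_Q(w,\theta^{(k)},\zeta)=\|Q^{(k)}-\Phi w\|_\zeta^2,\qquad
L_A(w,\theta^{(k)},\zeta)=\|A^{(k)}-\bar\Phi^{(k)}w\|_\zeta^2 .
\]
Both methods start from a fixed $\theta^{(0)}$ and iterate
\begin{equation}\label{eq:update}
\theta^{(k+1)}=\theta^{(k)}-\eta_kw^{(k)},\qquad \eta_k>0 .
\end{equation}
In Q-NPG, $w^{(k)}$ is an approximate minimizer of $L_Q(\cdot,\theta^{(k)},\dk)$ over $\R^m$. In NPG, it is an approximate minimizer of $L_A(\cdot,\theta^{(k)},\dk)$. In each case $w_\star^{(k)}$ denotes an exact minimizer. The directions $w^{(k)}$ may be random, and $\E$ without a subscript refers to this randomness. The linear rates are stated for $\gamma>0$ and step sizes that satisfy
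\begin{equation}\label{eq:steps}
\eta_0\ge\frac{1-\gamma}{\gamma}D_0^*,\qquad \eta_{k+1}\ge\frac{\eta_k}{\gamma}.
\end{equation}

\subsection{Formulation as a Comparison with One Mixture Policy}\label{sec:mix}

Put $\alpha=1/\vartheta_\rho$. The definition of $\vartheta_\rho$ and \eqref{eq:floor} give
\[
\alpha d^*\le(1-\gamma)\rho\le d^{(k+1)} .
\]
Summing the first inequality over states shows that $\alpha\le1-\gamma$. Moreover $\beta_s=\alpha d^*_s/d^{(k+1)}_s$ lies in $[0,1]$, so
\[
p^{(k)}_s=\beta_s\,\pi^*_s+(1-\beta_s)\,\pi^{(k)}_s
\]
is a policy. It is used only in the analysis. With $r=d^{(k+1)}-\alpha d^*\ge0$, define a linear functional on arrays by
\begin{align}
\Lambda_k(f)&=\sum_sd^{(k+1)}_s\ip{f_s}{\pi^{(k+1)}_s-p^{(k)}_s}\label{eq:L1}\\
&=\sum_sd^{(k+1)}_s\ip{f_s}{\pi^{(k+1)}_s}-\alpha\sum_sd^*_s\ip{f_s}{\pi^*_s}-\sum_sr_s\ip{f_s}{\pi^{(k)}_s}.\label{eq:L2}
\end{align}
Since $\pi^{(k+1)}_s$ and $p^{(k)}_s$ both sum to one,
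\begin{equation}\label{eq:inv}
\Lambda_k(f)=\Lambda_k(g)\quad\text{whenever $f_{s,a}-g_{s,a}$ depends only on $s$.}
\end{equation}
Hence value baselines, the normalizing constant in \eqref{eq:loglin}, and the centering of features can all be ignored. For both methods, the only error term in the analysis will be $\Lambda_k(e^{(k)})$, where
\[
e^{(k)}=Q^{(k)}-\Phi w^{(k)} .
\]

\section{Analysis of Q-NPG with Log-Linear Policies}\label{sec:q}

Every assumption that involves $k$ is required for all $k\ge0$, and the concentrability bounds are required almost surely. The first assumption is common to both settings of this section.

\begin{assumption}[Statistical error]\label{a:1}
$\E\bigl[L_Q(w^{(k)},\theta^{(k)},\dk)-L_Q(w_\star^{(k)},\theta^{(k)},\dk)\bigr]\le\es$.
\end{assumption}

\subsection{Analysis with Bounded Transfer Error}

Here the quality of the features is measured under the fixed distribution $\ds_{s,a}=d^*_s/|\cA|$.

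\begin{assumption}[Transfer error]\label{a:2}
$\E\bigl[L_Q(w_\star^{(k)},\theta^{(k)},\ds)\bigr]\le\eb$.
\end{assumption}

\begin{assumption}[Relative condition number]\label{a:3}
There is a finite $\kappa_\nu$ such that $\|\Phi w\|_{\ds}^2\le\kappa_\nu\|\Phi w\|_\nu^2$ for all $w\in\R^m$.
\end{assumption}

\begin{assumption}[State concentrability]\label{a:4}
$\sum_s(d^{(k)}_s)^2/d^*_s\le C_\rho<\infty$.
\end{assumption}

The main result is the following.

\begin{theorem}\label{thm:1}
Under Assumptions~\ref{a:1}--\ref{a:4}, Q-NPG with step sizes \eqref{eq:steps} satisfies, for all $k\ge0$,
\[
\E\bigl[V_\rho(\pi^{(k)})\bigr]-V_\rho(\pi^*)\le\Bigl(1-\frac1{\vartheta_\rho}\Bigr)^k\frac2{1-\gamma}
+\frac{\vartheta_\rho\sqrt{2|\cA|C_\rho}}{1-\gamma}\left(\sqrt{\frac{\kappa_\nu\es}{1-\gamma}}+\sqrt{\eb}\right).
\]
\end{theorem}

This compares with Theorem~1 of \citet{yuan2023} as follows.
\begin{itemize}\itemsep0pt
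\item The assumptions, the admissible step sizes and comparators, and the geometric term are identical.
\item Their error floor has $2\sqrt{|\cA|}\,(\vartheta_\rho\sqrt{C_\rho}+1)$ in place of $\vartheta_\rho\sqrt{2|\cA|C_\rho}$, so it is larger by a factor of more than $\sqrt2$.
\end{itemize}

The same recursion handles constant step sizes.

\begin{theorem}\label{thm:2}
Under Assumptions~\ref{a:1}--\ref{a:4}, Q-NPG with $\eta_k=\eta>0$ satisfies, for all $k\ge1$,
\[
\frac1k\sum_{t=0}^{k-1}\E\bigl[V_\rho(\pi^{(t)})\bigr]-V_\rho(\pi^*)\le\frac{D_0^*/\eta+\vartheta_\rho}{(1-\gamma)k}
+\frac{\vartheta_\rho\sqrt{2|\cA|C_\rho}}{1-\gamma}\left(\sqrt{\frac{\kappa_\nu\es}{1-\gamma}}+\sqrt{\eb}\right).
\]
\end{theorem}

Theorem~2 of \citet{yuan2023} has the larger floor noted above and $2\vartheta_\rho$ in the first term. It also requires $\pi^*$ to be optimal.

\subsection{Analysis with Bounded Approximation Error}

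The error can instead be measured under the regression distribution $\dk$.

\begin{assumption}[Approximation error]\label{a:5}
$\E\bigl[L_Q(w_\star^{(k)},\theta^{(k)},\dk)\bigr]\le\ea$.
\end{assumption}

\begin{assumption}[State-action concentrability]\label{a:6}
$\sum_{s,a}h_{s,a}^2/\dk_{s,a}\le C_\nu<\infty$ when $h_{s,a}$ is any of
\[
d^{(k+1)}_s\pi^{(k+1)}_{s,a},\qquad d^{(k+1)}_s\pi^{(k)}_{s,a},\qquad d^*_s\pi^{(k)}_{s,a},\qquad d^*_s\pi^*_{s,a}.
\]
\end{assumption}

\begin{theorem}\label{thm:3}
Under Assumptions~\ref{a:1}, \ref{a:5} and~\ref{a:6}, Q-NPG with step sizes \eqref{eq:steps} satisfies, for all $k\ge0$,
\[
\E\bigl[V_\rho(\pi^{(k)})\bigr]-V_\rho(\pi^*)\le\Bigl(1-\frac1{\vartheta_\rho}\Bigr)^k\frac2{1-\gamma}
+\frac{2\vartheta_\rho+1}{1-\gamma}\sqrt{C_\nu(\es+\ea)} .
\]
\end{theorem}

The original statement has $2\vartheta_\rho+2$ in place of $2\vartheta_\rho+1$, and $\sqrt{\es}+\sqrt{\ea}$ in place of $\sqrt{\es+\ea}$. Our proof does not use the third choice of $h$ in Assumption~\ref{a:6}.

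\section{Analysis of NPG with Log-Linear Policies}\label{sec:npg}

By \eqref{eq:inv}, NPG obeys the same recursion as Q-NPG. Only the hypotheses that control the error term change.

\begin{assumption}[Statistical error]\label{a:7}
$\E\bigl[L_A(w^{(k)},\theta^{(k)},\dk)-L_A(w_\star^{(k)},\theta^{(k)},\dk)\bigr]\le\es$.
\end{assumption}

\begin{assumption}[Approximation error]\label{a:8}
$\E\bigl[L_A(w_\star^{(k)},\theta^{(k)},\dk)\bigr]\le\ea$.
\end{assumption}

\begin{assumption}[State-action concentrability]\label{a:9}
The bound in Assumption~\ref{a:6} holds for $h_{s,a}=d^{(k+1)}_s\pi^{(k+1)}_{s,a}$ and for $h_{s,a}=d^*_s\pi^*_{s,a}$.
\end{assumption}

\begin{theorem}\label{thm:4}
Under Assumptions~\ref{a:7}--\ref{a:9}, NPG with step sizes \eqref{eq:steps} satisfies, for all $k\ge0$,
\[
\E\bigl[V_\rho(\pi^{(k)})\bigr]-V_\rho(\pi^*)\le\Bigl(1-\frac1{\vartheta_\rho}\Bigr)^k\frac2{1-\gamma}
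+\frac{\vartheta_\rho+1}{1-\gamma}\sqrt{C_\nu(\es+\ea)} .
\]
\end{theorem}

\begin{theorem}\label{thm:5}
Under Assumptions~\ref{a:7}--\ref{a:9}, NPG with $\eta_k=\eta>0$ satisfies, for all $k\ge1$,
\[
\frac1k\sum_{t=0}^{k-1}\E\bigl[V_\rho(\pi^{(t)})\bigr]-V_\rho(\pi^*)\le\frac{D_0^*/\eta+\vartheta_\rho}{(1-\gamma)k}
+\frac{\vartheta_\rho+1}{1-\gamma}\sqrt{C_\nu(\es+\ea)} .
\]
\end{theorem}

These imply Theorems~4 and~5 of \citet{yuan2023}, because $\sqrt{x+y}\le\sqrt x+\sqrt y$. Again the constant step size result no longer requires an optimal comparator.

\section{Related work}\label{sec:related}

\subsection{Technical Contribution Compared to Earlier Proofs}

The closest earlier arguments all descend from \citet{xiao2022}. \citet{yuan2023} identify \eqref{eq:update} with a proximal step and apply the three-point descent lemma \citep{chen1993} at two points. They do so separately for Q-NPG and NPG. \citet{alfano2022} give the shortest earlier proof we know of a discounted result of this kind. It covers Q-NPG, and it replaces Assumption~\ref{a:4} by transfer error and condition number bounds along the iterates. \citet{arda2026} organize the analysis of average-reward PMD around a master recursion with two error terms, one under $d^{(k+1)}$ and one under $d^*$. Table~\ref{tab} summarizes the differences.

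\begin{table}[ht]
\centering\small
\caption{Ingredients used to reach the one-step recursion.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
 & Three-point relation & Separate descent step & Error terms\\
\midrule
\citet{yuan2023} & inequality & yes & 8 (Q-NPG), 4 (NPG)\\
\citet{alfano2022} & identity & yes & 2\\
\citet{arda2026} & inequality & yes & 2\\
This paper & none & no & 1\\
\bottomrule
\end{tabular}
\end{table}

The simplification has three parts.
\begin{itemize}\itemsep0pt
\item Earlier proofs use $\alpha d^*\le d^{(k+1)}$ to change measure inside an inequality, and must first establish the sign of the integrand. We use it to define a policy. This merges their two comparisons before the Q-function is separated from its estimate, so the separation is made only once.
\item The resulting error term pairs the residual with a difference of two probability vectors under a single state distribution. One application of Cauchy--Schwarz over actions and one over states bound it.
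\item The invariance \eqref{eq:inv} lets us substitute the logarithm of the update directly. No optimality condition or normalizing constant is computed, and one lemma serves both methods.
\end{itemize}

We have not seen this mixture used in earlier analyses of NPG or PMD. The other ingredients are known. Lemma~\ref{lem:pdl} is due to \citet{kakade2002}, whose conservative policy iteration uses policy mixtures as iterates. Testing a proximal step against a convex combination of the current point and a minimizer is a classical device in convex optimization \citep[e.g.,][]{nesterov2013}. Working directly with the logarithm of the update follows the tabular analysis of \citet{agarwal2021}, which builds on \citet{evendar2009}; see also \citet{liu2024}. The regression estimate \eqref{eq:transfer} comes from \citet{agarwal2021} as well. The potential $u_k$ in Appendix~\ref{app:thm1} is that of \citet{xiao2022}, and the summation in Appendix~\ref{app:thm2} follows \citet{yuan2023}.

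\subsection{Finite-Time Analysis of the Natural Policy Gradient}

\paragraph{Tabular policies.}
\citet{johnson2023} obtain the rate $\gamma^k$ for PMD with adaptive step sizes. \citet{liu2024} give elementary proofs for several exact methods, including linear convergence of NPG with constant step size. \citet{barua2026} adapt the argument of \citet{xiao2022} to exact NPG over a finite horizon. These results do not address mean squared regression errors.

\paragraph{Function approximation.}
\citet{cayci2021} prove a linear rate with entropy regularization. \citet{alfano2023} extend the three-point analysis to general parametrizations and mirror maps. \citet{chen2022} and \citet{nanda2026} argue through Bellman operators and obtain rates free of $\vartheta_\rho$. Both control the approximation error in the supremum norm, so their results do not yield Theorem~\ref{thm:1}.

\section{Conclusion and Discussion}

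The five convergence theorems of \citet{yuan2023} follow from evaluating one linear functional on the Q-function, the update direction and the regression residual. Their two sample complexity corollaries combine Theorems~3 and~4 with a bound on $\es$ for a particular regression solver. That bound is a separate question about least squares, which we have not revisited. Our error floors improve on theirs only by constant factors. In particular, we do not settle their question of whether a linear rate is compatible with a floor as small as that of \citet{agarwal2021}.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2021)]{agarwal2021}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22(98), 2021.

\bibitem[Alfano and Rebeschini(2022)]{alfano2022}
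C.~Alfano and P.~Rebeschini. Linear convergence for natural policy gradient with log-linear policy parametrization. arXiv:2209.15382, 2022.

\bibitem[Alfano et~al.(2023)]{alfano2023}
C.~Alfano, R.~Yuan, and P.~Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. In \emph{NeurIPS}, 2023. arXiv:2301.13139.

\bibitem[Arda and Eryilmaz(2026)]{arda2026}
E.~Arda and A.~Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

\bibitem[Barua and Khodadadian(2026)]{barua2026}
A.~Barua and S.~Khodadadian. Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes. arXiv:2607.22982, 2026.

\bibitem[Cayci et~al.(2021)]{cayci2021}
S.~Cayci, N.~He, and R.~Srikant. Linear convergence of entropy-regularized natural policy gradient with linear function approximation. arXiv:2106.04096, 2021.

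\bibitem[Chen and Teboulle(1993)]{chen1993}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3), 1993.

\bibitem[Chen and Maguluri(2022)]{chen2022}
Z.~Chen and S.~T. Maguluri. Sample complexity of policy-based methods under off-policy sampling and linear function approximation. In \emph{AISTATS}, 2022. Extended version: arXiv:2208.03247.

\bibitem[Even-Dar et~al.(2009)]{evendar2009}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3), 2009.

\bibitem[Johnson et~al.(2023)]{johnson2023}
E.~Johnson, C.~Pike-Burke, and P.~Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381, 2023.

\bibitem[Kakade(2001)]{kakade2001}
S.~M. Kakade. A natural policy gradient. In \emph{Advances in Neural Information Processing Systems 14}, 2001.

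\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~M. Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Liu et~al.(2024)]{liu2024}
J.~Liu, W.~Li, and K.~Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

\bibitem[Nanda and Chen(2026)]{nanda2026}
P.~Nanda and Z.~Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

\bibitem[Nesterov(2013)]{nesterov2013}
Yu.~Nesterov. Gradient methods for minimizing composite functions. \emph{Mathematical Programming}, 140, 2013.

\bibitem[Sutton et~al.(2000)]{sutton2000}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. In \emph{Advances in Neural Information Processing Systems 12}, 2000.

\bibitem[Xiao(2022)]{xiao2022}
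L.~Xiao. On the convergence rates of policy gradient methods. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2201.07443.

\bibitem[Yuan et~al.(2023)]{yuan2023}
R.~Yuan, S.~S. Du, R.~M. Gower, A.~Lazaric, and L.~Xiao. Linear convergence of natural policy gradient methods with log-linear policies. In \emph{ICLR}, 2023. arXiv:2210.01400.

\end{thebibliography}

\appendix

\section{A Standard Reinforcement Learning Result}\label{app:rl}

\begin{lemma}[Performance difference, \citealp{kakade2002}]\label{lem:pdl}
For any policies $\pi$ and $\pi'$,
\[
\sum_sd^\pi_s\ip{A_s(\pi')}{\pi_s}=(1-\gamma)\bigl(V_\rho(\pi)-V_\rho(\pi')\bigr).
\]
\end{lemma}

\begin{proof}
Since $Q_{s,a}(\pi')=c(s,a)+\gamma\sum_{s'}\mathcal P(s'\mid s,a)V_{s'}(\pi')$, the left side equals
\[
(1-\gamma)\,\E^\pi\sum_{t\ge0}\gamma^t\bigl(c(s_t,a_t)+\gamma V_{s_{t+1}}(\pi')-V_{s_t}(\pi')\bigr),\qquad s_0\sim\rho .
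\]
The value terms telescope to $-V_{s_0}(\pi')$.
\end{proof}

\section{Proof of Section~\ref{sec:q}}

\subsection{The One Step Lemma}\label{app:step}

\begin{lemma}\label{lem:step}
For any direction $w^{(k)}\in\R^m$ and any $\eta_k>0$, the update \eqref{eq:update} satisfies
\[
(1-\gamma)\bigl(\delta_{k+1}-(1-\alpha)\delta_k\bigr)\le\frac{\alpha}{\eta_k}\bigl(D_k^*-D_{k+1}^*\bigr)+\Lambda_k(e^{(k)}).
\]
\end{lemma}

\begin{proof}
We apply $\Lambda_k$ to $Q^{(k)}=\Phi w^{(k)}+e^{(k)}$, using \eqref{eq:L2} and \eqref{eq:inv}.

The array $Q^{(k)}$ differs from $A^{(k)}$ by a function of $s$. For $f=A^{(k)}$, Lemma~\ref{lem:pdl} evaluates the first two sums in \eqref{eq:L2}, and the third is zero. Hence
\[
\Lambda_k(Q^{(k)})=(1-\gamma)(\delta_{k+1}-\delta_k)+\alpha(1-\gamma)\delta_k ,
\]
which is the left side of the claim.

By \eqref{eq:loglin} and \eqref{eq:update}, the array $\eta_k\Phi w^{(k)}$ differs from $\log(\pi^{(k)}/\pi^{(k+1)})$ by a function of $s$. Inserting this logarithm in \eqref{eq:L2} gives, term by term,
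\[
\eta_k\Lambda_k(\Phi w^{(k)})
=-\sum_sd^{(k+1)}_sD(\pi^{(k+1)}_s,\pi^{(k)}_s)+\alpha\bigl(D_k^*-D_{k+1}^*\bigr)-\sum_sr_sD(\pi^{(k)}_s,\pi^{(k+1)}_s).
\]
As $D\ge0$ and $r\ge0$, this is at most $\alpha(D_k^*-D_{k+1}^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:thm1}

\begin{proof}
We first bound the error term. Any two probability vectors $p,q$ satisfy $\|p-q\|_2^2\le\|p\|_2^2+\|q\|_2^2\le2$. Apply Cauchy--Schwarz to \eqref{eq:L1} over actions, and then over states using Assumption~\ref{a:4}:
\[
|\Lambda_k(e^{(k)})|\le\sqrt2\sum_sd^{(k+1)}_s\|e^{(k)}_s\|_2
\le\Bigl(2C_\rho\sum_sd^*_s\|e^{(k)}_s\|_2^2\Bigr)^{1/2}
=\sqrt{2|\cA|C_\rho}\;\|e^{(k)}\|_{\ds}.
\]
Write $e^{(k)}=(Q^{(k)}-\Phi w_\star^{(k)})+\Phi v$ with $v=w_\star^{(k)}-w^{(k)}$. The two summands are orthogonal under $\dk$, because $w_\star^{(k)}$ is a least squares solution. Assumption~\ref{a:3}, \eqref{eq:floor} and Pythagoras' theorem give
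\begin{equation}\label{eq:transfer}
\|\Phi v\|_{\ds}^2\le\frac{\kappa_\nu}{1-\gamma}\|\Phi v\|_{\dk}^2
=\frac{\kappa_\nu}{1-\gamma}\Bigl(L_Q(w^{(k)},\theta^{(k)},\dk)-L_Q(w_\star^{(k)},\theta^{(k)},\dk)\Bigr).
\end{equation}
By the triangle inequality, Jensen's inequality and Assumptions~\ref{a:1} and~\ref{a:2},
\begin{equation}\label{eq:tau}
\E|\Lambda_k(e^{(k)})|\le\tau\qquad\text{for all }k\ge0,
\end{equation}
where $\tau=\sqrt{2|\cA|C_\rho}\,\bigl(\sqrt{\kappa_\nu\es/(1-\gamma)}+\sqrt{\eb}\bigr)$.

We now iterate Lemma~\ref{lem:step}. Let
\[
u_k=(1-\gamma)\delta_k+\frac{\alpha D_k^*}{(1-\alpha)\eta_k}.
\]
Since $\alpha\le1-\gamma$, the conditions \eqref{eq:steps} give $u_0\le2$ and $(1-\alpha)\eta_{k+1}\ge\eta_k$. The latter inequality and Lemma~\ref{lem:step} yield
\[
u_{k+1}\le(1-\gamma)\delta_{k+1}+\frac{\alpha D^*_{k+1}}{\eta_k}\le(1-\alpha)u_k+\Lambda_k(e^{(k)}).
\]
Thus $(1-\gamma)\delta_k\le u_k\le2(1-\alpha)^k+\sum_{t<k}(1-\alpha)^{k-1-t}\Lambda_t(e^{(t)})$ on every sample path. Take expectations and use $\sum_{j\ge0}(1-\alpha)^j=\vartheta_\rho$ to obtain
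\begin{equation}\label{eq:linear}
\E[\delta_k]\le\frac{2(1-\alpha)^k+\vartheta_\rho\tau}{1-\gamma}.
\end{equation}
This is the assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}\label{app:thm2}

\begin{proof}
Sum Lemma~\ref{lem:step} over the first $k$ steps with $\eta_t=\eta$, and use $D_k^*\ge0$:
\[
\alpha(1-\gamma)\sum_{t<k}\delta_t\le\frac{\alpha D_0^*}{\eta}+(1-\gamma)(\delta_0-\delta_k)+\sum_{t<k}\Lambda_t(e^{(t)}).
\]
The middle term on the right equals $(1-\gamma)(V_\rho(\pi^{(0)})-V_\rho(\pi^{(k)}))\le1$. So \eqref{eq:tau} gives
\begin{equation}\label{eq:sub}
\frac1k\sum_{t<k}\E[\delta_t]\le\frac{D_0^*/\eta+\vartheta_\rho}{(1-\gamma)k}+\frac{\vartheta_\rho\tau}{1-\gamma}.
\end{equation}
The proof of \eqref{eq:tau} did not involve the step sizes, so the same $\tau$ applies.
\end{proof}

Both \eqref{eq:linear} and \eqref{eq:sub} hold, for their respective step sizes, with any $\tau$ that satisfies \eqref{eq:tau}. For the remaining theorems it therefore suffices to find such a $\tau$.

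\subsection{Proof of Theorem~\ref{thm:3}}

\begin{proof}
If $h\ge0$ and $\sum_{s,a}h_{s,a}^2/\dk_{s,a}\le C_\nu$, then Cauchy--Schwarz gives, for every array $f$,
\begin{equation}\label{eq:cs}
\sum_{s,a}h_{s,a}|f_{s,a}|\le\sqrt{C_\nu}\,\|f\|_{\dk}.
\end{equation}
By Assumption~\ref{a:6} this applies to all three sums in \eqref{eq:L2}, the third because $0\le r\le d^{(k+1)}$. Hence $|\Lambda_k(e^{(k)})|\le(2+\alpha)\sqrt{C_\nu}\,\|e^{(k)}\|_{\dk}$. Adding Assumptions~\ref{a:1} and~\ref{a:5} gives $\E\|e^{(k)}\|_{\dk}^2\le\es+\ea$. By Jensen's inequality, \eqref{eq:tau} holds with $\tau=(2+\alpha)\sqrt{C_\nu(\es+\ea)}$. Now apply \eqref{eq:linear}.
\end{proof}

\section{Proof of Section~\ref{sec:npg}}

\begin{proof}[Proof of Theorems~\ref{thm:4} and~\ref{thm:5}]
The NPG residual $\bar e=A^{(k)}-\bar\Phi^{(k)}w^{(k)}$ differs from $e^{(k)}$ by a function of $s$. It also satisfies $\ip{\bar e_s}{\pi^{(k)}_s}=0$, so the third sum in \eqref{eq:L2} vanishes for $f=\bar e$. By \eqref{eq:inv}, \eqref{eq:cs} and Assumption~\ref{a:9},
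\[
|\Lambda_k(e^{(k)})|=|\Lambda_k(\bar e)|\le(1+\alpha)\sqrt{C_\nu}\,\|\bar e\|_{\dk}.
\]
Adding Assumptions~\ref{a:7} and~\ref{a:8} gives $\E\|\bar e\|_{\dk}^2\le\es+\ea$. So \eqref{eq:tau} holds with $\tau=(1+\alpha)\sqrt{C_\nu(\es+\ea)}$. Theorem~\ref{thm:4} is now \eqref{eq:linear}, and Theorem~\ref{thm:5} is \eqref{eq:sub}.
\end{proof}

\end{document}
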